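# Exact optimality of stochastic probing for estimating the trace of matrices with off-diagonal decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic probing estimates the trace of a matrix with decaying entries from random sign vectors supported on the classes of a graph coloring. We ask whether any other use of the same number of queries is more accurate. For the exponential decay that arises from banded matrices, we show that the answer is no, not even by a constant factor. As the dimension grows, the periodic coloring with one Rademacher vector per color attains the exact minimax mean squared error among all randomized, adaptive and nonlinear algorithms. The same estimator is optimal for every completely monotone decay profile, whereas monotone decay alone does not suffice. For the two-dimensional lattice, and for $3^D$-point stencils in any dimension $D$, we prove an explicit lower bound and construct twisted colorings that attain it asymptotically, including its constant.

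## 1. Introduction

Let $B=f(A)\in\mathbb R^{n\times n}$ be a function of a large sparse symmetric matrix. Its trace must usually be estimated from a small number $N$ of quadratic forms or matrix-vector products. Often a bound

$$|[B]_{ij}|\le c\,q^{\mathrm d(i,j)},\qquad 0<q<1, \tag{1.1}$$

is known in advance, where $\mathrm d$ is the distance in the graph of $A$ [6]. Probing methods exploit it by giving nearby indices different colors and using vectors supported on one color each [2, 7, 10]. Frommer, Rinelli and Schweitzer [9] analyzed the version with random signs. They bounded its variance for banded matrices and lattices and optimized the number of samples per color.

That analysis takes the use of a coloring for granted. An algorithm could instead use overlapping vectors, use different left and right vectors, choose them adaptively, or process the answers nonlinearly. In this work we ask how much is lost by giving up all of this freedom.

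In the banded case the loss is asymptotically zero. For example, let $\mathrm d(i,j)=|i-j|$ and $q^N\le 1/e$. We prove that the smallest worst-case mean squared error achievable under (1.1) with $N$ quadratic forms is

$$\Big(\frac{4c^2q^{2N}}{1-q^{2N}}+o(1)\Big)\,n,\qquad n\to\infty .$$

It is attained by the coloring $i\bmod N$ with one sample per color. On the two-dimensional lattice we obtain the lower bound $8c^2q^{2\sqrt{2N}}n$, whose constant is sharp along a sequence of budgets $N\to\infty$. The colorings that show this use slightly more colors than their distance requires.

The closest earlier optimality result is due to Wimmer, Wu and Zhang [17]. They found the best linear, nonadaptive, unbiased estimator for matrices of bounded Frobenius norm. Lower bounds for adaptive trace estimation [11, 17, 18] concern matrices without spatial structure and are sharp at best up to constants. Amsel et al. [1] determined, also up to constants, the cost of approximating a matrix on a fixed sparsity pattern. Work on probing itself gives upper bounds [9, 10] or compares particular colorings [13]. We know of no earlier sharp constant, and no earlier lower bound for adaptive trace estimation, under a decay assumption.

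Our proof builds on several known ideas. The Welch bound [16] was connected with probing in [3]. Bounding an energy by an auxiliary function that touches the potential is the method of Cohn and Kumar [4]. We need a more restrictive kind of auxiliary function, because general algorithms lead to indefinite matrices rather than Gram matrices. Gaussian priors are the classical tool for removing adaptivity [15] and for finding sharp minimax constants [14]. They violate (1.1), so the entrywise bound needs an additional argument.

### 1.1. Outline

Section 2 defines the problem and recalls stochastic probing. Section 3 proves a lower bound for arbitrary algorithms in terms of an auxiliary function. Section 4 constructs such functions and matches the resulting bounds with colorings. Section 5 lists what remains open.

### 1.2. Notation

Matrices are real and indexed by $V=\{1,\dots,\nu\}^D$, so that $n=\nu^D$. The canonical unit vectors are $\mathbf e_i$. Unless stated otherwise, $o(\cdot)$ refers to $\nu\to\infty$ with all other parameters fixed.

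## 2. Review of stochastic probing and problem setting

A *profile* is an even, summable function $W:\mathbb Z^D\to[0,\infty)$. It describes the size of the squared entries, and $W(0)$ refers to the diagonal.

**Definition 2.1.** We consider two problems for an unknown symmetric matrix $B$.

- **Problem F (forms).** The matrix satisfies $[B]_{ij}^2\le W(i-j)$ for all $i,j$. The algorithm may evaluate $N$ bilinear forms $\tilde{\mathbf x}_k^TB\mathbf x_k$.
- **Problem M (matrix-vector products).** The matrix satisfies $\sum_{i-j=z}[B]_{ij}^2\le nW(z)$ for all $z$. The algorithm may evaluate $N$ products $B\mathbf x_k$.

Each query and the final estimate may be any measurable function of the earlier answers and a random seed. Let $R_n$ be the infimum, over all algorithms, of the worst-case mean squared error in estimating $\operatorname{tr}(B)$. We put

$$\underline R=\liminf R_n/n,\qquad \overline R=\limsup R_n/n .$$

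Problem F has the hypothesis and cost measure of [9], except that bilinear forms are allowed. It therefore includes every linear estimator based on $N$ nonadaptive products. Problem M asks for decay only in mean square along each diagonal, and it also admits methods such as Hutch++ [11]. All statements below hold for both problems unless one is singled out.

Let $\Lambda\subset\mathbb Z^D$ be a sublattice of index $N$, and color $V$ by its cosets $C_1,\dots,C_N$. With independent Rademacher variables $\varepsilon_i$, the *stochastic probing estimator* is

$$\mathcal T_\Lambda(B)=\sum_{k=1}^N\mathbf w_k^TB\mathbf w_k,\qquad \mathbf w_k=\sum_{i\in C_k}\varepsilon_i\mathbf e_i .$$

It is unbiased, and its variance is $2\sum_{i-j\in\Lambda\setminus\{0\}}[B]_{ij}^2$ by [9, Lemma 3.5]. Hence

$$\overline R\le\sigma^2(\Lambda):=2\sum_{z\in\Lambda\setminus\{0\}}W(z). \tag{2.1}$$

## 3. A lower bound for arbitrary algorithms

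**Definition 3.1.** An integrable function $h$ on $\mathbb R^D$ is *admissible* for $W$ if

$$h(x)=\int\!\!\int_{\mathbb R^D}a_\kappa(t)\,a_\kappa(t+x)\,dt\,d\mu(\kappa)$$

for a finite measure $\mu$ and a measurable family of functions $a_\kappa\ge0$, and if

$$h(z)\le W(z)\quad (z\in\mathbb Z^D\setminus\{0\}),\qquad 2h(0)\le W(0).$$

Throughout this section $h$ is admissible, and

$$H=h(0),\qquad P=\frac1N\int_{\mathbb R^D} h,\qquad \rho=2(P-H).$$

We assume $\rho>0$ and will show that $\underline R\ge\rho$.

### 3.1. An inequality for matrices with few positive eigenvalues

**Lemma 3.2.** *There are numbers $P_i\in[0,P]$ with $\sum_{i\in V}(P-P_i)=o(n)$ such that the following holds. If $M$ is symmetric with at most $N$ positive eigenvalues and $J\subseteq V$, then*

$$\sum_{i,j\in J}h(i-j)[M]_{ij}^2\ \ge\ 2\sum_{i\in J}P_i[M]_{ii}-Pn .$$

*Proof.* Let $Y$ be symmetric with at most $N$ positive eigenvalues, and let $\alpha\ge0$. Summing $\lambda^2\ge2\alpha\lambda-\alpha^2$ over the positive eigenvalues gives

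$$\|Y\|_F^2\ge 2\alpha\operatorname{tr}(Y)-N\alpha^2. \tag{3.1}$$

Put $A_\kappa=\int a_\kappa$, so that $\int A_\kappa^2\,d\mu=NP$. Apply (3.1) with $\alpha=A_\kappa/N$ and

$$[Y]_{ij}=\sqrt{a_\kappa(i-t)}\;[M]_{ij}\,\sqrt{a_\kappa(j-t)},\qquad i,j\in J .$$

This is allowed because restriction and diagonal congruence do not increase the number of positive eigenvalues.

Now integrate over $t\in\Omega=[0,\nu]^D$ and over $\kappa$. Since $a_\kappa\ge0$, the left side is at most $\sum_{i,j\in J}h(i-j)[M]_{ij}^2$. The right side becomes $2\sum_{i\in J}P_i[M]_{ii}-Pn$, where

$$P_i=\frac1N\int A_\kappa\int_{\mathbb R^D}a_\kappa(s)\,\mathbf 1_{\{i-s\in\Omega\}}\,ds\,d\mu(\kappa).$$

For fixed $s$, the fraction of $i\in V$ with $i-s\in\Omega$ tends to one. Dominated convergence gives $n^{-1}\sum_iP_i\to P$. ∎

### 3.2. Perturbations that the queries cannot see

Put $b=\sqrt{W(0)}>0$. We parametrize matrices as $B(\boldsymbol\xi)=\sum_\omega\xi_\omega E_\omega$, where the $E_\omega$ are of three types:

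1. $\sqrt{W(i-j)}\,(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)$, one for each unordered pair $i\ne j$;
2. $b\,\mathbf e_i\mathbf e_i^T$, one for each $i$;
3. $n$ copies of $n^{-3/4}I$.

The third type is a small common shift of the diagonal. It prevents an algorithm from gaining by shrinking its estimate toward zero. We write $\operatorname{tr}(B(\boldsymbol\xi))=\mathbf t^T\boldsymbol\xi$, where $\|\mathbf t\|_2^2=b^2n+n^{3/2}$.

**Proposition 3.3.** *For large $n$ and every $X\in\mathbb R^{n\times N}$ there is a unit vector $\mathbf u$, depending measurably on $X$, such that*

$$B(\mathbf u)X=0,\qquad \mathbf t^T\mathbf u\ge(1-o(1))\sqrt{\rho n},\qquad \|\mathbf u\|_\infty=o(1).$$

*The error terms are uniform in $X$.*

*Proof.* Define $\Gamma>0$ by $\Gamma^2=4(2P+\rho+2\rho^2/b^2)$, and consider the Huber function

$$\varphi(r)=\max_{|\zeta|\le\Gamma}(2\zeta r-\zeta^2).$$

It equals $r^2$ for $|r|\le\Gamma$ and exceeds $\Gamma^2$ otherwise. For a symmetric $M$ with at most $N$ positive eigenvalues, define the residuals $r_\omega=\operatorname{tr}((I-M)E_\omega)$. We first show that, uniformly in $M$,

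$$\sum_\omega\varphi(r_\omega)\ge\rho n-o(n). \tag{3.2}$$

With $\delta_i=[M]_{ii}-1$, the residuals of the three types are

$$-2\sqrt{W(i-j)}\,[M]_{ij},\qquad -b\delta_i,\qquad -n^{-3/4}\sum_i\delta_i .$$

Call a residual *large* if its modulus exceeds $\Gamma$. If those of the third type are large, they contribute at least $n\Gamma^2\ge\rho n$. We may therefore assume $|\sum_i\delta_i|\le\Gamma n^{3/4}$.

Let $J$ be the set of indices that occur in no large residual of the first two types. Split the contribution of these two types as $\Phi_1+\Phi_2$, where $\Phi_1$ collects the residuals with all indices in $J$. By admissibility and Lemma 3.2,

$$\Phi_1\ge\sum_{i\in J}\big(b^2\delta_i^2-2H(1+\delta_i)^2+4P_i(1+\delta_i)\big)-2Pn .$$

On $J$ we have $|\delta_i|\le\Gamma/b$, so replacing $P_i$ by $P$ costs $o(n)$. The summand then equals $2P+\rho+2\rho\delta_i+(b^2-2H)\delta_i^2$. Using $b^2\ge2H$ and $\sum_i\delta_i=o(n)$, we obtain

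$$\Phi_1\ge\rho n-\sum_{i\notin J}\big(2P+\rho+2\rho|\delta_i|\big)-o(n). \tag{3.3}$$

Each large residual removes at most two indices from $J$, so $\Phi_2\ge\frac12\Gamma^2|V\setminus J|$. Taking $\zeta=\pm2\rho/b$ in the definition of $\varphi$ also gives

$$\Phi_2\ge\sum_{i\notin J}\varphi(b\delta_i)\ge\sum_{i\notin J}\big(4\rho|\delta_i|-4\rho^2/b^2\big).$$

The average of these two lower bounds is exactly the sum subtracted in (3.3). This proves (3.2).

Now let $M$ range over the matrices

$$XZ^T+ZX^T=\tfrac12(X+Z)(X+Z)^T-\tfrac12(X-Z)(X-Z)^T,\qquad Z\in\mathbb R^{n\times N}.$$

Each has at most $N$ positive eigenvalues. Their residual vectors form an affine subspace, on which the coercive $C^1$ function $\sum_\omega\varphi(r_\omega)$ has a minimizer.

At this minimizer put $\zeta_\omega=\varphi'(r_\omega)/2\in[-\Gamma,\Gamma]$. Stationarity in $Z$ says that $B(\boldsymbol\zeta)X=0$. Since $\varphi(r_\omega)=2\zeta_\omega r_\omega-\zeta_\omega^2$, inequality (3.2) yields

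$$\rho n-o(n)\le 2\,\mathbf t^T\boldsymbol\zeta-\|\boldsymbol\zeta\|_2^2\le\frac{(\mathbf t^T\boldsymbol\zeta)^2}{\|\boldsymbol\zeta\|_2^2}.$$

The first inequality also shows that $\mathbf t^T\boldsymbol\zeta>0$ and that $\|\boldsymbol\zeta\|_2\ge(\rho n-o(n))/(2\|\mathbf t\|_2)\to\infty$. Thus $\mathbf u=\boldsymbol\zeta/\|\boldsymbol\zeta\|_2$ has the three stated properties.

Finally, $\boldsymbol\zeta$ is the unique maximizer of $2\mathbf t^T\boldsymbol\zeta-\|\boldsymbol\zeta\|_2^2$ subject to $\|\boldsymbol\zeta\|_\infty\le\Gamma$ and $B(\boldsymbol\zeta)X=0$. Replacing the last constraint by a growing quadratic penalty exhibits it as a pointwise limit of continuous functions of $X$. Hence it is measurable. ∎

### 3.3. Adaptive measurements

The next lemma shows that an unobserved direction remains unknown to an adaptive algorithm. For bounded entries, this is where the smallness of $\|\mathbf u\|_\infty$ is used.

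**Lemma 3.4.** *Let $\boldsymbol\xi\in\mathbb R^m$ have i.i.d. components, and let $y_k=\mathbf u_k^T\boldsymbol\xi$ for $k=1,\dots,K+1$. Assume that the $\mathbf u_k$ are orthonormal and that $\mathbf u_k$ is a measurable function of $y_1,\dots,y_{k-1}$. Let $g$ be a measurable function of $\mathbf y=(y_1,\dots,y_K)$, and let $x>0$.*

*(i) If the components are standard normal, then*

$$\mathbb P(|y_{K+1}-g(\mathbf y)|\le x)\le\operatorname{erf}(x/\sqrt2).$$

*(ii) Suppose that they have an even $C^\infty$ density supported in $[-1,1]$ with variance $\tau^2$, and that always $\|\mathbf u_{K+1}\|_\infty\le\epsilon$. Then*

$$\mathbb P(|y_{K+1}-g(\mathbf y)|\le x)\le\operatorname{erf}\big(x/(\sqrt2\tau)\big)+o(1)\qquad(\epsilon\to0),$$

*where the error term depends only on $\epsilon$, $K$, $x$ and the density.*

*Proof.* For a fixed matrix $U$ with orthonormal rows, let $p_U$ be the density of $U\boldsymbol\xi$, obtained by integrating over the fibers of $U$.

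Complete $\mathbf u_1,\dots,\mathbf u_{K+1}$ to an orthonormal basis that depends only on $\mathbf y$. The map $(y_1,\dots,y_m)\mapsto\sum_k y_k\mathbf u_k$ is a bijection that preserves Lebesgue measure. Indeed, $\mathbf u_1$ is constant, and for fixed $y_1$ the remaining terms define a map of the same kind onto $\mathbf u_1^\perp$, so Fubini's theorem and induction apply.

Integrating out the added coordinates shows that $\mathbf y$ and $(\mathbf y,y_{K+1})$ have the densities

$$p_{U(\mathbf y)}(\mathbf y)\qquad\text{and}\qquad p_{U'(\mathbf y)}(\mathbf y,y_{K+1}), \tag{3.4}$$

where $U$ and $U'$ have the first $K$ and $K+1$ vectors as rows.

In case (i), these are standard normal densities. So $y_{K+1}$ is standard normal and independent of $\mathbf y$. The claim follows because centered intervals have the largest Gaussian measure among intervals of given length.

In case (ii), let $\psi$ be the characteristic function of a component. It decays faster than any power, satisfies $|\psi(s)|<1$ for $s\ne0$, and equals $1-\tau^2s^2/2+O(s^4)$ near zero. Hence $|\psi(s)|\le(1+c_0s^2)^{-K-2}$ for some $c_0>0$. The product $\Psi(\mathbf v)=\prod_\omega\psi(v_\omega)$ therefore satisfies

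$$|\Psi(\mathbf v)|\le(1+c_0\|\mathbf v\|_2^2)^{-K-2}. \tag{3.5}$$

Let $\mathbf u$ be a unit vector with $\|\mathbf u\|_\infty\le\epsilon$, and let $\mathbf v\perp\mathbf u$. We claim that

$$\Psi(\mathbf v+s\mathbf u)-\Psi(\mathbf v)e^{-\tau^2s^2/2}\to0\qquad(\epsilon\to0), \tag{3.6}$$

uniformly for bounded $\|\mathbf v\|_2$ and $|s|$.

The set $F=\{\omega:|v_\omega|>\epsilon^{1/4}\}$ has $O(\epsilon^{-1/2})$ elements, so $\sum_F|u_\omega|=O(\epsilon^{1/2})$. Since $\psi$ is Lipschitz and $|\psi|\le1$, dropping $su_\omega$ from the factors in $F$ changes the product by $o(1)$. Outside $F$ all arguments tend to zero uniformly, and orthogonality gives

$$\sum_{\omega\notin F}(v_\omega+su_\omega)^2=\sum_{\omega\notin F}v_\omega^2+s^2+o(1).$$

Expanding $\log\psi$ at zero proves (3.6).

Let $\phi_\tau$ be the centered normal density with variance $\tau^2$. Fourier inversion, (3.5) and (3.6) imply

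$$p_{U'}(\mathbf y,s)=p_U(\mathbf y)\,\phi_\tau(s)+o(1), \tag{3.7}$$

uniformly in $\mathbf y$, $s$ and all $U'$ whose last row has entries of modulus at most $\epsilon$.

By (3.5), the densities $p_U$ are uniformly bounded and uniformly Lipschitz. So the unit ball around $\mathbf y$ has $p_U$-mass at least $c_1p_U(\mathbf y)^{K+1}$. Hoeffding's inequality gives $\mathbb P(\|U\boldsymbol\xi\|_2\ge r)\le2Ke^{-r^2/(2K)}$. Together these yield $p_U(\mathbf y)\le c_2e^{-c_3\|\mathbf y\|_2^2}$, with positive constants independent of $U$.

By (3.4), we may thus restrict $\mathbf y$ to a fixed large ball at an arbitrarily small loss of probability. Integrating (3.7) over this ball and over $|s-g(\mathbf y)|\le x$ proves (ii). ∎

### 3.4. Bounds for the mean squared error and the tails

**Theorem 3.5.** *Let $h$ be admissible for $W$, and suppose that $\rho=2\big(N^{-1}\int h-h(0)\big)>0$. Then $\underline R\ge\rho$. Moreover, for every $x>0$, the estimates $\mathcal T$ produced by arbitrary algorithms satisfy*

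$$\liminf_{n\to\infty}\ \inf_{\mathcal T}\ \sup_B\ \mathbb P\big(|\mathcal T-\operatorname{tr}(B)|>x\sqrt n\big)\ge1-\operatorname{erf}\big(x/\sqrt{2\rho}\big). \tag{3.8}$$

*Proof.* Fix $\eta\in(0,1)$ and use the random input $B=(1-\eta)B(\boldsymbol\xi)$. In Problem M, the components of $\boldsymbol\xi$ are standard normal. In Problem F, they are as in Lemma 3.4(ii), with $\tau\ge1-\eta$.

This input satisfies the hypothesis of the respective problem with probability $1-o(1)$. Indeed, the common diagonal shift has variance at most $n^{-1/2}$, which settles Problem F. In Problem M we also use that $\mathbb P(\chi^2_n>(1+\eta)n)$ is exponentially small, with a union bound over the at most $n^2$ displacements $z$.

Fix the seed of an algorithm. Its answers consist of at most $N$ linear functionals of $\boldsymbol\xi$ in Problem F, and at most $Nn$ in Problem M. Let $\mathbf u$ be the vector that Proposition 3.3 assigns to its queries $X=[\mathbf x_1,\dots,\mathbf x_N]$. All observed functionals vanish on $\mathbf u$.

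After the last query, reveal also $(\mathbf t-(\mathbf t^T\mathbf u)\mathbf u)^T\boldsymbol\xi$. Orthonormalize the functionals in their order of appearance, discarding dependent ones. Then add further ones orthogonal to $\mathbf u$ until their number is $K=N+1$ or $K=Nn+1$, respectively.

With $\mathbf u_{K+1}=\mathbf u$ we are in the setting of Lemma 3.4, and

$$\operatorname{tr}(B)-\mathcal T=(1-\eta)(\mathbf t^T\mathbf u)\,\big(y_{K+1}-g(\mathbf y)\big)$$

for some function $g$. For large $n$ we have $\mathbf t^T\mathbf u\ge(1-\eta)\sqrt{\rho n}$. Therefore

$$\mathbb P\big(|\mathcal T-\operatorname{tr}(B)|>x\sqrt n\big)\ge1-\operatorname{erf}\Big(\frac{x}{(1-\eta)^3\sqrt{2\rho}}\Big)-o(1),$$

uniformly over algorithms and seeds.

This bound persists after averaging over the seed and conditioning on $B$ satisfying the hypothesis. Letting $\eta\to0$ gives (3.8). Integrating the same bound against $2x\,dx$ and applying Fatou's lemma gives $\underline R\ge(1-\eta)^6\rho$ for every $\eta$. ∎

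## 4. Optimality of stochastic probing in specific cases

### 4.1. An auxiliary function for exponential decay

To match (2.1), we need a function that lies below the profile and touches it at the distances between indices of equal color. Averaging an exponential against a hat function achieves this.

**Lemma 4.1.** *For $\kappa,L>0$ define*

$$h_{\kappa,L}(x)=\frac1C\int_{-L}^{L}(L-|r|)\,e^{-\kappa|x-r|}\,dr,\qquad C=\int_{-L}^L(L-|r|)\,e^{\kappa r}\,dr .$$

*Then:*

*(i) $h_{\kappa,L}(x)=\int a(t)a(t+x)\,dt$ for a function $a\ge0$. In particular, $0\le h_{\kappa,L}\le h_{\kappa,L}(0)$.*

*(ii) $h_{\kappa,L}(x)\le e^{-\kappa|x|}$, with equality for $|x|\ge L$.*

*(iii) $L^{-1}\int h_{\kappa,L}=h_{\kappa,L}(0)+2/(e^{\kappa L}-1)$.*

*(iv) $h_{\kappa,L}(0)\le\frac12$ if $\kappa L\ge2$.*

*Proof.* The autocorrelation of $\mathbf 1_{[0,L]}$ is $(L-|x|)_+$. That of $e^{-\kappa t}\mathbf 1_{\{t\ge0\}}$ is $e^{-\kappa|x|}/(2\kappa)$. A multiple of the convolution of these two nonnegative functions therefore serves as $a$. The bound in (i) follows from the Cauchy–Schwarz inequality.

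For (ii), we may assume $x\ge0$. Then $e^{-\kappa|x-r|}\le e^{-\kappa x}e^{\kappa r}$, with equality when $r\le x$.

With $\theta=\kappa L$, direct integration gives $C=2(\cosh\theta-1)/\kappa^2$ and

$$h_{\kappa,L}(0)=\frac{\theta-1+e^{-\theta}}{\cosh\theta-1},\qquad \frac1L\int h_{\kappa,L}=\frac{\theta}{\cosh\theta-1}.$$

Subtraction gives (iii). For $\theta\ge2$,

$$\cosh\theta-1\ge\frac{\theta^2}2+\frac{\theta^4}{24}\ge2\theta-2+\frac23>2(\theta-1+e^{-\theta}),$$

which is (iv). ∎

### 4.2. Banded matrices

Let $D=1$. We consider completely monotone functions

$$w(t)=\int e^{-\kappa t}\,d\mu(\kappa),$$

where $\mu\ne0$ is a finite measure on $(0,\infty)$ and $\sum_kw(k)<\infty$. Examples are $c^2q^{2t}$, the power laws $(1+t)^{-\alpha}$ with $\alpha>1$, and their products.

**Theorem 4.2.** *Let $W(z)=w(|z|)$ for $z\ne0$, and let $W(0)\ge2\int h_{\kappa,N}(0)\,d\mu(\kappa)$. Then*

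$$\underline R=\overline R=\sigma^2(N\mathbb Z)=4\sum_{k=1}^\infty w(kN).$$

*In Problem F, the estimator $\mathcal T_{N\mathbb Z}$ also has the smallest possible limiting failure probability: it attains (3.8), with $\rho=\sigma^2(N\mathbb Z)$, for every $x>0$.*

*Proof.* By Lemma 4.1, the function $h=\int h_{\kappa,N}\,d\mu(\kappa)$ is admissible, and

$$\rho=\int\frac{4}{e^{\kappa N}-1}\,d\mu(\kappa)=4\sum_{k\ge1}w(kN).$$

The first claim follows from Theorem 3.5 and (2.1).

For the second, write the error as $\boldsymbol\varepsilon^TG\boldsymbol\varepsilon$, where $G$ retains the off-diagonal entries of $B$ between indices of equal color. Then $2\|G\|_F^2\le\rho n$. Since $W$ is summable, we also have $\|G\|_2\le\sum_{|z|<n}\sqrt{W(z)}=o(\sqrt n)$.

We use de Jong's central limit theorem [5]. For symmetric matrices $G$ with zero diagonal and $\|G\|_2/\|G\|_F\to0$, it states that $\boldsymbol\varepsilon^TG\boldsymbol\varepsilon/(\sqrt2\|G\|_F)$ converges in distribution to a standard normal variable.

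Given any sequence of inputs, pass to a subsequence on which $2\|G\|_F^2/n\to\lambda\le\rho$. If $\lambda=0$, the failure probability tends to zero by Chebyshev's inequality. Otherwise it tends to $1-\operatorname{erf}(x/\sqrt{2\lambda})\le1-\operatorname{erf}(x/\sqrt{2\rho})$. ∎

The optimal estimator does not depend on $w$, so the decay rate need not be known. Some condition on $W(0)$ is necessary, since $W(0)=0$ forces $\operatorname{tr}(B)=0$. Ours holds for every $N$ if $W(0)\ge2w(0)$. The variance of probing does not involve the diagonal, so the theorem also holds when the diagonal is unrestricted.

For a full band of width $\beta$, the graph distance is $\lceil|i-j|/\beta\rceil$. Decay bounds are commonly stated either with this distance or with $|i-j|/\beta$.

**Corollary 4.3.** *Assume $q^{N/\beta}\le1/e$.*

*(i) If $W(z)=c^2q^{2|z|/\beta}$ for all $z$, then*

$$\underline R=\overline R=\sigma^2(N\mathbb Z)=\frac{4c^2q^{2N/\beta}}{1-q^{2N/\beta}} .$$

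*(ii) If $W(z)=c^2q^{2\lceil|z|/\beta\rceil}$ for all $z$ and $N=d\beta+1$ with $d\ge1$, then*

$$4c^2q^{2d+2}\le\underline R\le\overline R\le\sigma^2(N\mathbb Z)\le\frac{4c^2q^{2d+2}}{1-q^{2d}} .$$

*Proof.* Put $\kappa=2\log(1/q)/\beta$, so that $\kappa N\ge2$. Part (i) follows from Theorem 4.2 and Lemma 4.1(iv).

In (ii), the profile dominates $w(t)=c^2q^{2(t+\beta-1)/\beta}$ at the integers. Part (i), applied with a smaller constant $c$, gives $\underline R\ge4w(N)=4c^2q^{2d+2}$. The upper bound follows from $\lceil kN/\beta\rceil\ge kd+1$. ∎

Part (ii) is the banded setting of [9, Section 3.4]. No algorithm improves on the distance-$d$ coloring used there, with one sample per color, by more than the factor $1-q^{2d}$.

**Remark 4.4.** In the setting of Theorem 4.2, repeated sampling is strictly suboptimal. With $m$ periodic colors and $s\ge2$ samples each, the limiting worst-case variance per index is $\frac4s\sum_kw(km)$. This exceeds $4\sum_kw(kms)$, because $w$ is strictly decreasing. This agrees with the experiments in [9, Section 5.3], where larger distances did better at equal cost.

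**Remark 4.5.** For general monotone profiles, colorings are not optimal. Let $W(z)=1$ for $|z|\le2$ and $W(z)=0$ otherwise, and let $N=2$.

In any two-coloring, every three consecutive indices contain a pair of equal color. Each pair lies in at most two such triples. The worst-case variance of probing is therefore at least $2(n-2)$.

Now use instead the two vectors with entries $\varepsilon_j\cos(j\theta)$ and $\varepsilon_j\sin(j\theta)$, where $\cos2\theta=-\frac14$. The sum of their quadratic forms is unbiased, with variance at most $4n(\cos^2\theta+\cos^22\theta)=\frac74n$.

### 4.3. Lattices

Let $W(z)=c^2q^{2\|Tz\|_\infty}$ in one of the following two cases.

- **(a)** $D=2$ and $T=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$. Then $\|Tz\|_\infty=\|z\|_1$ is the distance in the regular two-dimensional lattice.
- **(b)** $D\ge2$ and $T=I$. This gives the distance for the $3^D$-point stencil.

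Put

$$L=(N|\det T|)^{1/D},\qquad \rho_N=\frac{4Dc^2q^{2L}}{1-q^{2L}} .$$

In case (a), $L=\sqrt{2N}$.

Let $S$ be the skew-symmetric $D\times D$ matrix with $[S]_{jk}=2^{k-2}$ for $j<k$. For integers $\ell>s\ge0$, define the *twisted lattice*

$$\Lambda_{\ell,s}=T^{-1}(\ell I+sS)\,\mathbb Z^D .$$

In case (a) we require $\ell\equiv s\pmod2$. Then $\Lambda_{\ell,s}$ is the sublattice of $\mathbb Z^2$ generated by $\frac12(\ell-s,\ell+s)$ and its rotation by $90^\circ$, and its index is $(\ell^2+s^2)/2$.

**Theorem 4.6.** *In both cases the following hold.*

*(i) If $q^L\le1/e$, then $\underline R\ge\rho_N$.*

*(ii) Let $N$ be the index of $\Lambda_{\ell,s}$, with $s^2\le\ell$. As $\ell\to\infty$,*

$$\sigma^2(\Lambda_{\ell,s})=\big(1+O(q^{2s}+s^2/\ell)\big)\rho_N .$$

*In particular, twisted probing is asymptotically minimax when $s\to\infty$ and $s^2/\ell\to0$.*

*(iii) As $N\to\infty$ through all integers, $\overline R\le(q^{-2}+o(1))\rho_N$.*

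*Proof.* (i) Let $\kappa=2\log(1/q)$ and $h_1=h_{\kappa,L}$, and define

$$h(x)=c^2h_1(0)^{1-D}\prod_{k=1}^Dh_1([Tx]_k).$$

Tensor products and invertible linear substitutions preserve the property in Lemma 4.1(i). Bounding all factors but one by $h_1(0)$ gives $h(x)\le c^2h_1(\|Tx\|_\infty)$. Hence $h$ is admissible by Lemma 4.1(ii) and (iv).

With $\gamma=2q^{2L}/(1-q^{2L})$, Lemma 4.1(iii) gives

$$\frac1N\int h=c^2h_1(0)^{1-D}\big(h_1(0)+\gamma\big)^D\ge h(0)+c^2D\gamma .$$

Theorem 3.5 now yields the claim.

(ii) The singular values of $\ell I+sS$ lie between $\ell$ and $(\ell^2+s^2\|S\|_2^2)^{1/2}$. Since $L^D=\det(\ell I+sS)$, we obtain

$$\ell\le L\le\ell+O(s^2/\ell). \tag{4.1}$$

We estimate $\|(\ell I+sS)\mathbf m\|_\infty$ for $\mathbf m\in\mathbb Z^D\setminus\{0\}$ in three cases.

- For the $2D$ vectors $\pm\mathbf e_k$, it is at least $\ell$.
- Let $\mathbf m\in\{0,\pm1\}^D$ have at least two nonzero entries, and let $j$ be the first index in its support. Then $[S\mathbf m]_j$ is a nonempty signed sum of distinct powers of two, so it is nonzero. The integers $m_k[S\mathbf m]_k$ are thus not all zero, and they sum to zero by skew-symmetry. One of them is at least $1$, so the norm is at least $\ell+s$.
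- If $\|\mathbf m\|_\infty\ge2$ and $\ell$ is large, the norm is at least $\frac34\ell\|\mathbf m\|_\infty$. These vectors contribute $O(q^{3\ell})$ to (2.1).

Summing the three contributions gives

$$\sigma^2(\Lambda_{\ell,s})\le4Dc^2q^{2\ell}\big(1+O(q^{2s})\big). \tag{4.2}$$

Together with (4.1) and (i), this proves (ii).

(iii) Take $\ell=\lfloor L-L^{-1/2}\rfloor$ and $s=\log\ell+O(1)$ of the required parity. By (4.1), the lattice $\Lambda_{\ell,s}$ has index at most $N$ when $N$ is large. Since $L-\ell\le1+o(1)$, the claim follows from (4.2). ∎

**Remark 4.7.** In case (a), the choices $s=0$ and $s=1$ give distance-$d$ colorings, $d=\ell-1$, with the minimal number $\lceil(d+1)^2/2\rceil$ of colors [8]. The lattice has four vectors of length $\ell$ and four more of length $\ell+s$. These two colorings therefore exceed $\rho_N$ by factors tending to $2$ and $1+q^2$.

A twist costing $O(\log^2N)$ additional colors removes the excess. For instance, with $d=9$ and $q=\frac12$, passing from $50$ colors ($s=0$) to $52$ colors ($s=2$) lowers $\sigma^2$ from about $16c^2q^{20}$ to about $8.5c^2q^{20}$. In case (b), twisting gains a factor tending to $(3^D-1)/(2D)$, which is $10$ for $D=4$.

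**Remark 4.8.** For the regular lattice in dimension $D\ge3$, where $W(z)=c^2q^{2\|z\|_1}$, our bounds do not match. Let $L=(D!\,N)^{1/D}$. Take for $h$ the autocorrelation of the indicator of the $\ell^1$ ball of radius $(L+1)/2$, scaled so that $h(0)=c^2q^{2L+2}$. For large $N$, Theorem 3.5 gives

$$\underline R\ge 2Dc^2q^{2L+2}/L .$$

For $D=3$, Minkowski's lattice [12] has index $38$ and minimum distance $6$. Its multiples give $\overline R=O(q^{12k})$ for $N=38k^3$, while $2L<12.22k$. So no algorithm improves the exponent of these colorings by more than two percent.

## 5. Conclusions & Outlook

For completely monotone decay away from the diagonal, stochastic probing with the periodic coloring and one sample per color attains the exact asymptotic minimax error. Adaptivity, overlapping vectors and nonlinear processing give no improvement. On the two-dimensional lattice and for $3^D$-point stencils, twisted colorings have the same property in the limit of many colors.

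These results concern algorithms that know only the decay profile. They do not limit methods that use the entries of $A$ or further structure, such as rapidly decaying eigenvalues.

Three questions remain open. The first is the exact constant when full matrix-vector products are combined with the entrywise hypothesis, a case in which our lower bound covers linear estimators but not arbitrary ones. The second is the exact lattice constant for budgets between those of Theorem 4.6(ii). The third is whether colorings achieve the optimal exponent on regular lattices of dimension three and higher.
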